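# Counting latent classes in multi-layer categorical data with time-varying memberships

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layer categorical data arise when one questionnaire is given repeatedly to the same subjects. For $N$ subjects, $J$ items, $L$ layers and sparsity $\rho$, Qing (2024) analyses the debiased sum of Gram matrices when $\rho^2NJL$ exceeds a logarithmic factor, the number of classes $K$ is known, and nobody changes class. We determine how sparse the data can be when $K$ is unknown and an average subject changes class up to $S$ times. The minimax threshold for estimating $K$ is
$$\rho^2NJL\asymp (S+1)^{1-1/d},$$
with $d=K-1$ for polytomous responses and $d=2(K-1)$ for binary responses. The binary lower bound is proved for $S+1\le\min(N,J)^{(K-1)/2}$. Three conclusions follow. (1) The classes can be counted from data that are polynomially too sparse for classifying the subjects better than chance. (2) When memberships vary freely, binary responses need the square of the number of layers that polytomous responses need. (3) Debiasing can destroy this advantage: under a mild density condition, every method based on debiased Gram matrices obeys the binary lower bound even on polytomous data.

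## 1. Introduction

A test or survey produces an $N\times J$ matrix of responses in $\{0,1,\ldots,M\}$. The responses are binary if $M=1$ and polytomous if $M\ge2$. The latent class model (Goodman, 1974) explains such a matrix by $K$ hidden groups of subjects, each with its own response profile. Repeating the survey $L$ times gives multi-layer data.

Qing (2024) introduced the multi-layer latent class model (multi-layer LCM) for these data. That paper favours spectral clustering on the sum of Gram matrices with their diagonals deleted, a device taken from Lei and Lin (2023). Its sparsity requirement is $\rho^2NJL\gg M^4\log(N+J+L)$, where $\rho$ bounds the expected responses, so that additional layers compensate for sparsity at a linear rate. Two of the problems it leaves open are to estimate $K$ rigorously and to allow class structures that change over time. We treat them together, and ask how much of the benefit of layers, and of debiasing, survives.

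For one layer, Lyu and Gu (2025) estimate $K$ from singular values. Qing (2026a) gives a goodness-of-fit test, assuming dense responses and a classifier that recovers the classes exactly. Consistent model selection for multi-layer or dynamic networks is studied by Arts (2025) and Qing (2026b). The scale $\rho^2NJ\asymp1$ is the known threshold for recovering the classes of a wide bipartite block model (Florescu and Perkins, 2016). Ghasemian et al. (2016) and Pensky (2019) study recovery and estimation under changing memberships. Rush et al. (2022) give low-degree evidence that, in a single graph, counting small planted communities is as hard as finding them.

The closest work is Dan (2026), on testing from many graphs without vertex correspondence. It shows that degree-preserving departures from a constant null cost a power of the signal-to-noise ratio, and it leaves lower bounds for non-constant nulls open. Our case $K=2$ with unrestricted memberships is a bipartite analogue of the constant null. For $K\ge3$ both hypotheses are composite mixtures, and we know of no earlier determination of the threshold. Our contributions are the following.

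- **Model.** We let the subjects change class $S$ times on average, at unknown moments. The multi-layer LCM is the case $S=0$.
- **Algorithm.** We estimate $K$ from products of bordered minors, without clustering. For $S=0$ the estimator is consistent as soon as $\rho^2NJL\to\infty$.
- **Lower bounds.** We construct models with $K-1$ and $K$ classes that cannot be told apart below the threshold of this estimator. A second construction doubles $d$ for binary responses and for debiased Gram matrices.

Several tools are borrowed. Counting mixture components by determinants or ranks goes back to Lindsay (1989) and Kasahara and Shimotsu (2014). Cycle statistics are used by Mossel et al. (2015) and Kong and Valiant (2017), and the latter also match moments at Chebyshev points. Moment-matching priors appear in Lepski et al. (1999). Independence of subgraph densities is due to Erdős et al. (1979). We need a version in which the number of classes is limited, and this is the main new step (Lemma 4).

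*Notation:* We write $[n]=\{1,\ldots,n\}$ and $m=\min(N,J)$. The transpose of $B$ is $B'$, and its $k$-th largest singular value is $\sigma_k(B)$. The total variation norm of a signed measure is $\|\cdot\|_1$. Constants $C,c>0$ depend only on the number of classes (or the bound $\bar K$ on it) and on the constant $a$ of Assumption 2. They never depend on $M$.

## 2. Model

Let $\ell_l(i)\in[K]$ be the class of subject $i$ in layer $l$. The item parameter matrix of layer $l$ is $\Theta_l=\rho B_l$, where $B_l\in[0,1]^{J\times K}$ and $0<\rho\le M$. The responses are independent, with
$$R_l(i,j)\sim\mathrm{Binomial}\Big(M,\frac{\Theta_l(j,\ell_l(i))}{M}\Big),\qquad i\in[N],\ j\in[J],\ l\in[L].$$
We call a pair $(j,l)$ a *column*. The debiased Gram matrix of layer $l$ is $R_lR_l'-D_l$, where $D_l$ is the diagonal part of $R_lR_l'$.

An integer $S\in\{0,\ldots,L-1\}$ will bound the average number of class changes per subject. Define
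$$\lambda=\frac{\rho^2NJL}{S+1},\qquad \Gamma_d=\frac{\rho^2NJL}{(S+1)^{1-1/d}},\qquad\text{so that}\quad \Gamma_d^d=(S+1)\lambda^d .$$
Thus $\lambda$ is the signal collected while a typical subject stays in one class.

**Remark 1.** For $S=0$ this is the model of Qing (2024), and $\Gamma_d=\rho^2NJL$ for every $d$. For $S=L-1$ the memberships are unrestricted. This covers anonymous surveys, whose rows cannot be linked across layers.

## 3. Algorithm

Place $T$ consecutive layers side by side to form a *window*, an $N\times P$ matrix $X$ with $P=JT$. If nobody changes class in the window, all minors of $\mathbb E(X)$ of order $k>K$ vanish. We estimate a nonnegative combination of these minors, using no random variable twice in any product.

For $(k-1)$-tuples $I$ of rows and $F$ of columns, let $Y[I,i;F,j]$ be the determinant of the submatrix of $Y$ with rows $(I,i)$ and columns $(F,j)$. Below, "ave" is the average over all choices in which the rows named are distinct and the columns named are distinct.

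Suppose first that $M\ge2$. Put $M_1=\lfloor M/2\rfloor$ and $M_2=M-M_1$. Place the $X(i,j)$ successes at random among $M$ trials, and count those in the first $M_1$ trials and in the last $M_2$. This splits $X$ into independent binomial matrices $X^{(1)}$ and $X^{(2)}$. Set $Y^{(b)}=MX^{(b)}/(\rho M_b)$ and
$$U_k=\operatorname{ave}\ Y^{(1)}[I,i_1;F,j_1]\;Y^{(2)}[I,i_2;F,j_2],\qquad d_k=k-1.\tag{1}$$
A binary response cannot be split. For $M=1$ we set $Y=X/\rho$ and use four submatrices with no entry in common:
$$U_k=\operatorname{ave}\ Y[I,i_1;F,j_1]\;Y[I,i_2;\bar F,j_2]\;Y[\bar I,i_3;F,j_3]\;Y[\bar I,i_4;\bar F,j_4],\qquad d_k=2(k-1).\tag{2}$$
In both cases exactly $d_k$ rows and $d_k$ columns are shared by two determinants.

Given a bound $\bar K\ge K$, define
$$C_0=(2\bar K+2)^2(\bar K!)^4,\quad \gamma=a^{4\bar K+4},\quad \eta=\frac{\gamma}{16C_0},\quad V_k=\max\big(\Gamma_{d_k}^{-d_k},\Gamma_{d_k}^{-1/2}\big).$$

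**Algorithm 1** (Counting classes by bordered minors).

*Input:* $\{R_l\}_{l=1}^L$, the parameters $\rho,S,a,\bar K$, and a number $h\ge1$. *Output:* $\hat K$.

1. Set $T=L$ if $S=0$, and $T=\max(1,\lfloor\eta L/S\rfloor)$ otherwise.
2. Form $G=\lfloor L/T\rfloor$ disjoint windows of $T$ layers.
3. For $2\le k\le\bar K$, let $\bar U_k$ be the mean of $U_k$ over the windows.
4. Return the largest $k$ with $\bar U_k>\gamma/4+h\sqrt{V_k}$, or $1$ if there is none.

For fixed $\bar K$ the running time is polynomial.

## 4. Main results

**Assumption 1** (class changes). $\sum_{l<L}\#\{i:\ell_l(i)\ne\ell_{l+1}(i)\}\le SN$.

**Assumption 2** (separation). In every layer, each class has at least $aN$ subjects and $\sigma_K(B_l'B_l)\ge aJ$, where $a\in(0,1)$ is a constant.

Let $\mathcal P_K$ be the set of $K$-class models satisfying both assumptions. The minimax risk of counting the classes is
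$$\mathfrak R_K=\inf_{\hat K}\ \max_{k\le K}\ \sup_{\mathcal P_k}\ \mathbb P(\hat K\ne k).$$
The first lemma describes a single window.

**Lemma 1.** Consider a model in $\mathcal P_K$ with $m\ge2\bar K+2$, and a window in which a fraction $f$ of the subjects change class. Let $\Lambda=\rho^2NP$. For $2\le k\le\bar K$:

1. if $k>K$, then $|\mathbb E U_k|\le C_0f$;
2. if $k=K$, then $\mathbb E U_k\ge\gamma-C_0(f+2/m)$;
3. $\mathrm{Var}(U_k)\le C\max(\Lambda^{-d_k},\Lambda^{-1/2})\max(1,(\rho NP)^{-4})$.

**Theorem 1** (upper bound). Suppose that $m\ge1/\eta$ and $\rho NJL\ge S+1$. For every model in $\mathcal P_K$ with $K\le\bar K$, Algorithm 1 satisfies
$$\mathbb P(\hat K>K)\le C/h^2,\qquad\text{and, if }K\ge2,\qquad \mathbb P(\hat K<K)\le Ch^2V_K .$$
When $S=0$, the singular value condition may be weakened to $\sigma_K(\sum_lB_l'B_l)\ge aJL$, which is Assumption 4 of Qing (2024).

The condition $\rho NJL\ge S+1$ is weak. It holds whenever a layer is expected to contain at least one nonzero response. The next two theorems show that the exponents $d_K$ cannot be lowered.

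**Theorem 2** (lower bound for every $M$). Let $K\ge2$ and $a\le1/(160K^3)$. Then
$$\mathfrak R_K\ge\tfrac12-C\,\Gamma_{K-1}^{K-1}-CL\exp(-cm).$$
The bound remains true if at most $\lceil NS/L\rceil$ subjects may change class between any two consecutive layers.

**Theorem 3** (binary responses and debiased Gram matrices). For each $K\ge2$ there is $a_K\in(0,1/(160K^3)]$ with the following property. Let $a\le a_K$, and if $K\ge3$ suppose that
$$S+1\le m^{(K-1)/2}.\tag{3}$$

- If $M=1$, then $\mathfrak R_K\ge\frac12-C\,\Gamma_{2K-2}^{2}-CL\exp(-cm)$.
- If $M$ is arbitrary and $\rho JL\ge S+1$, the same bound holds for the risk of every estimator that depends on the data only through $\{R_lR_l'-D_l\}_{l=1}^L$.

Condition (3) is automatic when $L\le\min(N,J)$. For comparison, a standard information bound shows that finding the classes requires $\lambda$ to stay away from zero.

**Lemma 2.** Let $K\ge2$ and $a\le1/(160K^3)$. For any layer $l$ and any estimator of $\ell_l$, there is a model in $\mathcal P_K$ under which the expected fraction of correct labels, after the best relabelling, is at most $1/K+C\sqrt{\lambda+1/N}+CL\exp(-cm)$, provided this bound is less than $1$.

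Taking $h=\Gamma_{d_K}^{1/8}$ in Theorem 1, and noting that $\Gamma_d$ is nonincreasing in $d$, gives the threshold.

**Corollary 1.** Fix $K\ge2$ and $a\le a_K$. Suppose that $m/\log(2L)\to\infty$ and $\rho NJL\ge S+1$. If $M=1$ and $K\ge3$, assume also (3). Let $d=K-1$ for $M\ge2$, and $d=2(K-1)$ for $M=1$. Then
$$\mathfrak R_K\to0\ \text{ if }\ \rho^2NJL\gg(S+1)^{1-1/d},\qquad \liminf\mathfrak R_K\ge\tfrac12\ \text{ if }\ \rho^2NJL\ll(S+1)^{1-1/d}.$$

Three special cases explain the result.

*Common classes.* For $S=0$ the threshold is $\rho^2NJL\asymp1$. For the purpose of estimating $K$, the sparsity requirement of Qing (2024) can therefore be relaxed by its factor $M^4\log(N+J+L)$, and no further.

*Unrestricted classes.* Let $S=L-1$ and $\rho^2NJ\to0$. By Lemma 2, more layers do not lift classification above chance. Yet the classes can be counted. The number of layers needed has order
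$$(\rho^2NJ)^{-(K-1)}\ \text{ if }M\ge2,\qquad(\rho^2NJ)^{-2(K-1)}\ \text{ if }M=1 .$$
Necessity in the binary case is proved for $\rho^2NJ\ge m^{-1/4}$.

*The cost of debiasing.* Take $K=3$, $M\ge2$, $J=N$, $L=N^2$ and $S+1=N$. For $N^{-7/4}\ll\rho\ll N^{-13/8}$, Algorithm 1 is consistent. In the same range, every function of the debiased Gram matrices has worst-case error at least $1/2-o(1)$. Classification stays at chance level throughout $\rho\ll N^{-3/2}$.

## 5. Least favourable models

A *design* with $k$ classes is a pair $\mathcal D=(w,\nu)$. Here $w$ is a probability vector with $k$ positive entries, and $\nu$ is a finitely supported distribution with mean zero on the hyperplane $\{y\in\mathbb R^k:w'y=0\}$. The design is *proper* if the support of $\nu$ lies in $[-1,1]^k$ and spans this hyperplane.

A design supported in $[-1,1]^k$ generates a random model. Labels are drawn independently from $w$. Each row of each $B_l$ equals $(\mathbf 1+y)'/2$ for an independent $y\sim\nu$. The matrix
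$$\Sigma(\mathcal D)=\mathbb E(B_l'B_l)/J=(\mathbf 1\mathbf 1'+\mathbb E yy')/4$$
is positive definite exactly when the design is proper.

For a bipartite multigraph $H$ on subjects and columns, define
$$t(H,\mathcal D)=\mathbb E\prod_{\text{edges }(i,j)}y_j(\ell_i),$$
where all $\ell_i\sim w$ and $y_j\sim\nu$ are independent. This is multiplicative over connected components. It vanishes if some vertex has degree one, because $\mathbb Ey=0$ and $w'y=0$. We call $H$ a *pattern* if all its degrees are at least two.

The first construction joins $K-1$ classes to $K$ classes along a path that no small pattern can detect.

**Lemma 3.** Let $r=K-1\ge1$ and $\phi\in[0,\pi/2]$. Put $\alpha_k=\sin((\pi k+\phi)/r)$ for $k\in[r]$, and $\alpha_K=0$. Let $\mathcal D_\phi$ have uniform $w$ and
$$y(k)=\frac12\Big(\alpha_k\xi_k-\frac1K\sum_{b\in[K]}\alpha_b\xi_b\Big),$$
where the $\xi_k$ are independent uniform signs.

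1. If $H$ has fewer than $2r$ edges, then $t(H,\mathcal D_\phi)$ does not depend on $\phi$.
2. In $\mathcal D_0$, classes $K-1$ and $K$ coincide. The design obtained by merging them and the design $\mathcal D_{\pi/2}$ are both proper, and the least eigenvalue of $\Sigma$ is at least $1/(80K^3)$ for each.

The second construction matches more patterns. Call two subjects of degree two *linked* if they are adjacent to a common column of degree two. A *strand* is a class of the equivalence relation on subjects generated by linking. A subject of degree at least three is thus a strand by itself. A column is *pendant* if all its edges go to one subject.

For a pattern with $n$ edges, $v_1$ subjects and $v_2$ columns, let $x=n-v_1-v_2$. Let $s$ be its number of strands and $u$ its number of pendant columns.

**Lemma 4.**

1. Every pattern satisfies $s\le n/4+u/2+2x$.
2. For all $K\ge2$ and $n_0$, there are finitely supported priors $\pi_0$ and $\pi_1$ on proper designs with $K-1$ and $K$ classes, respectively, such that $\mathbb E_{\pi_0}t(H,\mathcal D)=\mathbb E_{\pi_1}t(H,\mathcal D)$ for every pattern with $s\le K-2$ and $n\le n_0$.

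So $K-1$ strands are needed to reveal a $K$-th class. With polytomous responses, a strand can be a double edge, which is a single response of at least $2$. With binary responses, the shortest cycle has four edges. Deleting the diagonal of the Gram matrix hides most double edges.

## 6. Conclusion and future work

We have found the order of sparsity at which the number of latent classes becomes estimable, for a given budget of class changes. With common classes, this order depends neither on $K$ nor on the type of response. With changing classes it depends on both, and the diagonal of the Gram matrix carries essential information.

Several questions remain. We do not know whether (3) can be removed. Our lower bounds concern fixed $K$ and a sufficiently small separation constant, and $a_K$ is not explicit. Algorithm 1 takes $\rho$, $S$ and $a$ as known, and its constants are not meant for practice. Finally, the gain from polytomous responses uses the binomial law, so it would be useful to know which other response laws share it.

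## Appendix A. Proofs of theoretical results

### A.1. Proof of Lemma 1

Let $W=\mathbb E(X)/\rho\in[0,1]^{N\times P}$. The entries of $Y$, or of $Y^{(1)}$ and $Y^{(2)}$, are independent. Their means are the entries of $W$, and their variances are at most $3/\rho$. When the determinants in (1) or (2) are expanded, no monomial contains a variable twice. Hence $\mathbb EU_k$ is obtained by substituting $W$.

*Means.* Let $W_0$ be obtained from $W$ by freezing all labels at the first layer of the window. It has rank at most $K$ and differs from $W$ in at most $fN$ rows. Each product of determinants involves at most $2\bar K+2$ rows and is bounded by $(\bar K!)^4$. So replacing $W$ by $W_0$ changes the average by at most $C_0f$. This proves statement 1.

Let $k=K$. Replacing distinct indices by independent uniform ones costs at most $2C_0/m$. Put $\Delta(I,F)=\mathbb E_{i,j}W_0[I,i;F,j]$. The averages (1) and (2) become
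$$\mathbb E_{I,F}\,\Delta(I,F)^2\qquad\text{and}\qquad\mathbb E_{I,\bar I}\big(\mathbb E_F\,\Delta(I,F)\Delta(\bar I,F)\big)^2.\tag{4}$$

Let $b_1,\ldots,b_P\in[0,1]^K$ be the rows of the matrices $B_l$ in the window. Let $\bar b$ be their mean and $\Sigma=P^{-1}\sum_jb_jb_j'$. All eigenvalues of $\Sigma$ are at least $a$, and this is our only use of the singular value condition. Also $\bar b(1)\ge\Sigma(1,1)\ge a$.

With probability at least $a^{K-1}$, the subjects of $I$ have classes $1,\ldots,K-1$ in this order. In that case $\Delta(I,F)=w_K\det((b_j)_{j\in F},\bar b)$, where $w_K\ge a$ is the proportion of class $K$. By cofactor expansion and the Cauchy–Binet formula,
$$\mathbb E_F\,\Delta(I,F)^2=w_K^2\,(K-1)!\ \bar b'\operatorname{adj}(\Sigma)\,\bar b\ge a^{K+3}.$$
The two quantities in (4) are therefore at least $a^{2K+2}$ and $a^{4K+4}$. This proves statement 2.

*Variance.* Expand the determinants, and write each variable as its mean plus a centred part. Then $U_k-\mathbb EU_k$ is a sum of boundedly many terms, one for each monomial and each nonempty set of centred factors.

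Consider a term with $n$ centred factors, lying in $v_1$ rows and $v_2$ columns. Up to sign, it is an average over the placements of these rows and columns. Each summand is a product of $n$ independent centred variables times a coefficient in $[0,1]$. Two summands are uncorrelated unless they use the same set of rows and the same set of columns. The second moment of the term is thus at most $C/(\rho^nN^{v_1}P^{v_2})$.

Write $d=d_k$. No row is used more than twice, and at most $d$ rows are used twice. The same holds for columns, so $v_1,v_2\ge\max(n/2,n-d)$. Hence
$$\rho^nN^{v_1}P^{v_2}\ge\begin{cases}\Lambda^{n/2},&1\le n\le2d,\\ \Lambda^d(\rho NP)^{n-2d},&n>2d.\end{cases}$$
Since $n\le2d+4$, statement 3 follows. ∎

### A.2. Proof of Theorem 1

We have $G\ge L/(2T)$ and $T\ge\eta L/(2(S+1))$. If $S=0$ or $T=1$, then $f=0$ in every window. Otherwise the mean of $f$ over the windows is at most $S/G\le2\eta$. By Lemma 1,
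$$\mathbb E\bar U_k\le\gamma/8\quad(k>K),\qquad\mathbb E\bar U_K\ge3\gamma/4\quad(K\ge2).$$

Next, $\rho NP\ge\eta/2$, $\Lambda\ge\eta\lambda/2$ and $G\Lambda\ge(S+1)\lambda/2$. It follows that $G\Lambda^d\ge c\,\Gamma_d^d$ and $G\Lambda^{1/2}\ge(G\Lambda)^{1/2}\ge c\,\Gamma_d^{1/2}$. The windows are independent, so $\mathrm{Var}(\bar U_k)\le CV_k$.

Chebyshev's inequality now gives $\mathbb P(\hat K>K)\le C/h^2$. It also gives $\mathbb P(\hat K<K)\le CV_K$ when $h\sqrt{V_K}\le\gamma/4$. In the remaining case the asserted bound is trivial. When $S=0$ the only window contains all layers, which proves the last claim. ∎

### A.3. Proof of Theorem 2

Steps 1 and 2 will also be used for Theorem 3.

*Step 1: reduction.* Generate models from finitely many proper designs, redrawing each subject's label at most $S$ times at prescribed layers. Then Assumption 1 holds. Suppose that in each design the entries of $w$ and the eigenvalues of $\Sigma$ are at least $2a$. Apply Hoeffding's inequality to the class sizes and to the entries of $B_l'B_l$. It shows that Assumption 2 fails with probability at most $CL\exp(-cm)$.

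Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of the observations under two such priors, with $K-1$ and $K$ classes. The two errors of any test sum to at least $1-\frac12\|\mathbb Q_0-\mathbb Q_1\|_1$. Therefore
$$\mathfrak R_K\ge\tfrac12-\tfrac14\|\mathbb Q_0-\mathbb Q_1\|_1-CL\exp(-cm).\tag{5}$$
Since $\Gamma_d\ge\lambda$, we may assume that $\lambda$ is smaller than any given constant.

*Step 2: expansion.* Reveal the $M$ Bernoulli trials behind each response, which can only increase the distance. A *spell* is a subject together with a maximal run of layers in which its label is not redrawn. A set $A$ of trials defines a multigraph $H_A$, in which each trial is an edge from its spell to its column. Spells play the role of subjects in $H_A$.

Let $p=\rho/(2M)\le1/2$. Let $\mu_A$ be the product measure with factor $\delta_1-\delta_0$ at the trials in $A$ and $\mathrm{Bernoulli}(p)$ elsewhere, so that $\|\mu_A\|_1=2^{|A|}$. We have
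$$\mathrm{Bernoulli}(p(1+y))=\mathrm{Bernoulli}(p)+py(\delta_1-\delta_0).$$
Multiplying over trials and averaging, the law of the trials under a design $\mathcal D$ is
$$\sum_Ap^{|A|}\,t(H_A,\mathcal D)\,\mu_A.\tag{6}$$

We also need a count. Consider words of length $n\ge1$ over $N$ symbols in which no symbol occurs exactly once. Their number is at most
$$\sum_{1\le v\le\min(N,n/2)}\binom Nv v^n\le\frac n2\Big(\frac{3Nn}2\Big)^{n/2}\le(3Nn)^{n/2}.\tag{7}$$
Here we used $\binom Nvv^n\le3^vN^vv^{n-v}\le(3Nv)^{n/2}$.

*Step 3: staggered changes.* If $S\ge1$, let $T=\lceil L/S\rceil$ and $o_i=i\bmod T$. If $S=0$, let $T=L+1$ and $o_i=0$. Redraw the label of subject $i$ whenever $g=\lfloor(l-o_i)/T\rfloor$ changes. Each label is redrawn at most $S$ times, and at most $\lceil NS/L\rceil$ labels are redrawn at once. Moreover $\rho^2NJT\le4\lambda$.

Let $\mathbb P_\phi$ be the law (6) under $\mathcal D_\phi$, and write $t_\phi=t(\cdot,\mathcal D_\phi)$. By Lemma 3, inequality (5) applies to $\mathbb P_0$ and $\mathbb P_{\pi/2}$. The product rule over components gives
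$$\partial_\phi\mathbb P_\phi=\sum_{A:\ H_A\text{ connected}}p^{|A|}\,\partial_\phi t_\phi(H_A)\sum_{A'}p^{|A'|}\,t_\phi(H_{A'})\,\mu_{A\cup A'}.$$
Here $A'$ ranges over the subsets of $\Omega_A$, the set of trials that share neither a spell nor a column with $A$.

By (6) applied to $\Omega_A$, the inner sum is a product of three measures. They are the marginal of $\mathbb P_\phi$ on $\Omega_A$, the factors $\delta_1-\delta_0$ on $A$, and Bernoulli factors on the remaining trials. Its norm is therefore $2^{|A|}$.

Since $|y(k)|\le1$ and $|\partial_\phi y(k)|\le1$, we have $|\partial_\phi t_\phi(H_A)|\le|A|$. Lemma 3 then yields
$$\|\partial_\phi\mathbb P_\phi\|_1\le\sum_{n\ge2(K-1)}n\,(\rho/M)^n\,\mathcal N_n,$$
where $\mathcal N_n$ is the number of sets of $n$ trials that form a connected pattern.

*Step 4: counting.* Give a trial in layer $l$ the index $b=\lfloor l/T\rfloor\in\{0,\ldots,S\}$. Its spell has index $g\in\{b-1,b\}$. Call $z=b+g$ its *cell*. The cell determines $b$ and $g$, and there are at most $2(S+1)$ cells.

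The trials of one column lie in cells $2b-1$ and $2b$. The trials of one spell lie in cells $2g$ and $2g+1$. A connected pattern therefore occupies an interval of cells. This leaves at most $(S+1)2^n$ choices for the numbers $n_z$ of its trials in the cells.

Fix these numbers and list the trials cell by cell. Each set has $\prod_zn_z!$ such lists. For each $b$, the columns listed in cells $2b-1$ and $2b$ form a word of the kind counted in (7), over at most $JT$ symbols. For each $g$, the subjects listed in cells $2g$ and $2g+1$ form such a word over $N$ symbols.

Using $(n_1+n_2)^{n_1+n_2}\le2^{n_1+n_2}n_1^{n_1}n_2^{n_2}$, the number of lists is at most
$$M^n(6JT)^{n/2}(6N)^{n/2}\prod_zn_z^{n_z}.$$
As $n_z^{n_z}\le3^{n_z}n_z!$, we obtain $\mathcal N_n\le(S+1)(36M\sqrt{NJT})^n$. For small $\lambda$,
$$\|\partial_\phi\mathbb P_\phi\|_1\le(S+1)\sum_{n\ge2(K-1)}n\,(72\sqrt\lambda)^n\le C(S+1)\lambda^{K-1}=C\,\Gamma_{K-1}^{K-1}.$$
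Integrate over $\phi\in[0,\pi/2]$ and apply (5). ∎

### A.4. Proof of Theorem 3

Let $d=2(K-1)$. We may assume that $\Gamma_d\le1$ and that $\lambda$ is small. Take $\pi_0$ and $\pi_1$ from Lemma 4 with $n_0=2d$. They involve finitely many proper designs, so Step 1 of A.3 applies once $a_K$ is small enough.

Divide the layers into $S+1$ nonempty blocks of consecutive layers, each of length at most $2L/(S+1)$. Independently in each block, draw a design from $\pi_0$ (respectively $\pi_1$). Then draw from that design the item parameters and one label per subject. A block has $P\ge J$ columns, with $\rho^2NP\le2\lambda$.

*The effect of debiasing.* For the first claim, let $\Xi$ be the identity map. Here $H_A$ has no multiple edges, so its patterns have $u=0$.

For the second claim, let $\Xi$ set to zero all trials of any column in which at most one subject has a nonzero response. The debiased Gram matrices are functions of the output of $\Xi$. Both $\Xi$ and $\mu_A$ factor over columns.

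Consider a pendant column of $H_A$, attached to subject $i$. On the event that all trials of the other subjects in this column are zero, $\Xi$ is constant. The column's factor of $\mu_A$ gives this event total mass zero, so the event contributes nothing to the image measure. The complementary event has probability at most $NMp\le\rho N\le\lambda$ under the Bernoulli factors.

In both cases, for every pattern $H_A$, the image of $\mu_A$ under $\Xi$ has norm at most $2^{|A|}\lambda^u$.

*One block.* By (6) and Lemma 4, the distance between the two laws of the output of $\Xi$ is at most
$$2\sum_A(\rho/M)^{|A|}\lambda^{u(H_A)}.$$
The sum runs over the sets $A$ for which $H_A$ is a pattern with $n\ge2d$ or $s\ge K-1$.

By (7), the number of sets of $n$ trials that form a pattern is at most
$$M^n(3Nn)^{n/2}(3Pn)^{n/2}/n!\le(9M\sqrt{NP})^n.$$
So the patterns with $n\ge2d$ contribute at most $C\lambda^d$.

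There remain finitely many shapes, with $n<2d$ and $s\ge K-1$. Since $v_1,v_2\le n/2$, each contributes at most
$$C\rho^nN^{v_1}P^{v_2}\lambda^u\le C\lambda^{n/2+u}\,m^{-x}.$$
Lemma 4 gives $n/2+u+4x\ge2s\ge d$. Also $n/2+u\ge2$, because a pattern with two or three edges consists of one subject and one pendant column. With $\bar\lambda=\max(\lambda,m^{-1/4})\le1$, the distance in one block is therefore at most $C\lambda^2\bar\lambda^{d-2}$.

*All blocks.* The blocks are independent, so the total distance is at most $C(S+1)\lambda^2\bar\lambda^{d-2}$. For $K=2$ this equals $C\,\Gamma_2^2$. For $K\ge3$, condition (3) and $\Gamma_d\le1$ give $\bar\lambda\le(S+1)^{-1/d}$. The total is then at most $C(S+1)^{2/d}\lambda^2=C\,\Gamma_d^2$. Apply (5) with the output of $\Xi$ as the observation. ∎

### A.5. Proof of Lemma 2

Use the blocks of A.4 with the design $\mathcal D_{\pi/2}$. Only the block containing layer $l$ is informative about $\ell=\ell_l$. Given $\ell$, its columns are independent.

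Let $y,\tilde y$ be independent draws from $\nu$. The Kullback–Leibler divergence of one column of trials from the product of $\mathrm{Bernoulli}(p)$ laws is at most
$$\log(1+\chi^2)=\log\mathbb E\prod_i\Big(1+\frac{p\,y(\ell(i))\tilde y(\ell(i))}{1-p}\Big)^M\le\log\mathbb E\exp\Big(\frac{Mp}{1-p}\sum_iy(\ell(i))\tilde y(\ell(i))\Big).$$
The last exponent is centred and bounded by $\rho N$, so Hoeffding's lemma bounds the right side by $\rho^2N^2/2$. The mutual information between $\ell$ and the data is thus at most $P\rho^2N^2/2\le\lambda N$.

Let $Q$ be the number of correct labels after the best relabelling, minus $N/K$. If the estimator were independent of $\ell$, we would have $\mathbb E\exp(\theta Q)\le K!\exp(\theta^2N/8)$ for $\theta>0$. The Donsker–Varadhan inequality gives
$$\theta\,\mathbb EQ\le\lambda N+\log K!+\theta^2N/8.$$
Optimising over $\theta$ yields $\mathbb EQ/N\le C\sqrt{\lambda+1/N}$. Conditioning the prior on Assumption 2 changes this expectation by at most $CL\exp(-cm)$. ∎

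### A.6. Proof of Lemma 3

If $H$ has $n$ edges, then $t(H,\mathcal D_\phi)$ is a homogeneous polynomial of degree $n$ in $\alpha_1,\ldots,\alpha_r$. It is even in each variable, because the signs are symmetric. It is symmetric in the variables, because $w$ is uniform. For $n<2r$ it is therefore a polynomial in the power sums $\sum_k\alpha_k^{2j}$ with $j<r$.

Now $\alpha_k^{2j}$ is a trigonometric polynomial of degree $j$ in $2(\pi k+\phi)/r$. Summing over $k\in[r]$ removes all its nonconstant terms. This proves statement 1.

At $\phi=0$ we have $\alpha_r=\alpha_K=0$, so $y(r)=y(K)$. At both endpoints, every other $\alpha_k$ with $k\le r$ satisfies $|\alpha_k|\ge\sin(\pi/(2r))\ge1/K$, and so does $\alpha_r$ at $\phi=\pi/2$.

Fix an endpoint and let $E=\{k:\alpha_k\ne0\}$. The distinct classes are indexed by $E\cup\{K\}$. For a vector $z$ supported on this set, put $\sigma=\sum_kz_k$ and $Q=\sum_{k\in E}(z_k-\sigma/K)^2$. Then
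$$4z'\Sigma z=\sigma^2+\frac14\sum_{k\in E}\alpha_k^2(z_k-\sigma/K)^2\ge\sigma^2+\frac Q{4K^2}.$$
We also have $\sum_{E}z_k^2\le2Q+2\sigma^2/K$ and $z_K^2\le2\sigma^2+2K\sum_Ez_k^2$. Hence
$$\|z\|^2\le7\sigma^2+5KQ\le80K^3\,z'\Sigma z .$$
Since $|y(k)|\le1$, statement 2 follows. ∎

### A.7. Proof of Lemma 4

*Statement 1.* Give each strand $1/4$ for every edge at its subjects, and give each pendant column $1/2$. Call a vertex of degree at least three a *branch vertex*, and give it a further amount equal to its degree minus two. The total is $n/4+u/2+2x$.

Every branch vertex can pass $1/4$ along each of its edges, and a branch subject still keeps at least $1$. A strand with two or more subjects already has at least $1$.

Any other strand is a single subject of degree two, and has $1/2$. If both its edges go to one column of degree two, that column is pendant and supplies the missing $1/2$. Otherwise each of its edges leads either to a branch column, or through a column of degree two to a branch subject. It then receives $1/4$ along each edge. Every strand ends with at least $1$, which proves the inequality.

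*Statement 2.* For $K=2$ only the empty pattern is involved, and any proper designs will do. Let $K\ge3$. We first prove the following.

**Claim.** The functions $t(H,\cdot)$, for pairwise non-isomorphic patterns with $s\le K-2$ (the empty one included), are linearly independent on proper designs with $K-1$ classes.

Suppose that a finite sum $\sum_H\kappa_Ht(H,\mathcal D)$, with all $\kappa_H\ne0$, vanishes on these designs. Mixing any $\nu$ supported in the cube with a small multiple of a proper one makes it proper. By continuity the sum vanishes on all designs supported in the cube. It is a polynomial in the scale of $y$, so it vanishes on all designs with $K-1$ classes.

(a) *Making $K-2$ classes small.* Take $z\in(0,\infty)^{K-2}$ and a finitely supported law $\mu$ on $\mathbb R^{K-2}$ with mean zero. For small $\epsilon>0$, let $w_k=\epsilon z_k$ for $k\le K-2$. Draw $(y(1),\ldots,y(K-2))$ from $\mu$, and determine $y(K-1)=O(\epsilon)$ from $w'y=0$.

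All degrees are at least two, so a subject in class $K-1$ contributes a factor $O(\epsilon^2)$ to $t$. Hence $t(H,\mathcal D)=\epsilon^{v_1}(\tau_H+O(\epsilon))$, where
$$\tau_H=\sum_\chi\ \prod_{\text{subjects }i}z_{\chi(i)}\prod_{\text{columns }j}\psi_{\beta(j)},\qquad\psi_\beta=\int y^\beta\,d\mu .$$
Here $\chi$ runs over the colourings of the subjects by $[K-2]$. The *type* $\beta(j)$ records the number of edges from column $j$ to each colour. Let $\mathcal H$ consist of the patterns in the sum that have the least $v_1$. Then
$$\sum_{H\in\mathcal H}\kappa_H\tau_H=0.\tag{8}$$

(b) *The moments are free.* For any $n_1\ge2$, the vectors $(\psi_\beta)_{2\le|\beta|\le n_1}$ fill a convex set as $\mu$ varies. If this set lay in a hyperplane, some nonzero polynomial $f$ without linear terms would integrate to zero under every $\mu$.

The choice $\mu=\delta_0$ gives $f(0)=0$. The centred law on $\{y,-\theta y\}$ gives $f(y)+f(-\theta y)/\theta=0$. Letting $\theta\downarrow0$ shows that $f=0$. So the convex set has an interior point, and (8) is an identity between polynomials in the indeterminates $z_k$ and $\psi_\beta$.

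(c) *Isolating one pattern.* Choose $H\in\mathcal H$ with the largest number of connected components. Give its strands distinct colours, which is possible because $s\le K-2$. Suppose that a coloured pattern $H'\in\mathcal H$ produces the same monomial. Then it has the same number of subjects of each colour. Its columns can be identified with those of $H$ so that types agree.

The colour of a branch subject of $H$ is carried by a single subject of $H'$. The types force these two subjects to have the same edges.

Consider any other colour $k$ that is used. It has twice as many edges as subjects, so its subjects all have degree two in $H'$ as well. Call a column *inner* for $k$ if it has exactly two edges, both going to colour $k$. In $H$, the subjects of colour $k$ and their inner columns form one of two shapes:

- a cycle that is a whole component; or
- a path whose two end edges go to columns that are inner for no colour.

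In $H'$, the types force the same end edges. So in $H'$ these vertices form one or more cycles in the first case. In the second case they form a path between the same end columns, possibly together with cycles. All these cycles are whole components of $H'$.

Any extra cycle would give $H'$ more components than $H$. There is therefore none, and $H'$ is isomorphic to $H$. The coefficient of our monomial in (8) is then a positive multiple of $\kappa_H$. This contradiction proves the Claim.

*Conclusion.* Let $\Phi(\mathcal D)$ be the finite vector of values $t(H,\mathcal D)$ over nonempty patterns with $s\le K-2$ and $n\le n_0$. Let $\mathcal C_k$ be the convex hull of its values on proper designs with $k$ classes. By the Claim, $\mathcal C_{K-1}$ lies in no hyperplane, so it has an interior point.

Given a proper design with $K-1$ classes, split its last class into two halves. Replace $y$ by
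$$(1-\epsilon)\big(y(1),\ldots,y(K-1),y(K-1)\big)+\epsilon\,\xi\,(0,\ldots,0,1,-1),$$
where $\xi$ is an independent uniform sign and $0<\epsilon<1$. This is a proper design with $K$ classes, and its value of $\Phi$ tends to the original value as $\epsilon\downarrow0$.

Thus $\mathcal C_{K-1}$ lies in the closure of $\mathcal C_K$. Since it contains an open set, it meets $\mathcal C_K$. Writing a common point as a finite convex combination in each hull gives $\pi_0$ and $\pi_1$. ∎
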